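\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{inn}}
\newcommand{\LL}{\mathcal{L}}

\title{\bf Proving convergence of the moment-SOS hierarchy on Sobolev spaces by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Using one singular value decomposition, we give a self-contained proof of the theorem of Henrion and Rudi on the convergence of the moment-sums of squares hierarchies on the unit ball of a Sobolev space. No Positivstellensatz and no solution of a moment problem is invoked. Instead, an explicit identity bounds the error of the outer hierarchy in terms of the ratio of the dimensions of two spaces of polynomials, and this ratio tends to one. The identity also yields a quadratic convergence rate with an explicit constant.
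\end{abstract}

\section{Introduction}

The {\em moment-SOS hierarchy} \cite{l01} replaces a {\em polynomial optimization problem} (POP) by a sequence of semidefinite programs built from sums of squares (SOS). Henrion and Rudi \cite{hr} extended it to the unit ball of a Sobolev space of periodic functions. Their main result \cite[Theorem 1]{hr} is that an outer hierarchy of lower bounds and an inner hierarchy of upper bounds both converge to the global minimum. They derive it from Jacobi's Positivstellensatz \cite{j01} and from a solution of the moment problem on infinitely generated algebras \cite{ikkm}.

For the outer hierarchy one could quote instead Putinar's theorem \cite{p93} for a Euclidean ball, but the difficulty then lies in that theorem. Its known proofs follow several routes. One builds commuting operators on a Hilbert space and applies the spectral theorem \cite{p93,s17}. Another uses Zorn's lemma and the structure of maximal quadratic modules \cite{j01,m08}. Constructive proofs modify the polynomial until it is positive on a polytope, and then use P\'olya's theorem \cite{s05,a13}. The kernel method builds an integral operator, computes its eigenvalues with Gegenbauer polynomials, and estimates its inverse \cite{r95,ff21,s22}. It gives an error $O(r^{-2})$ at relaxation degree $r$. Sharp degree bounds for general constraints appeared recently in \cite{b26,zg26}, and \cite{b26} announces, with a formal verification, the rate $O(r^{-4})$ on the ball.

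The aim of this paper is a proof that needs none of these tools. On a sphere, the squares of an orthonormal basis of the polynomials of degree at most $r$ add up to the dimension $D_r$ of that space. Multiplication by a polynomial $h$ of degree $d$ with $|h|\le1$ is a contraction from degree $r-d$ to degree $r$. Its singular value decomposition displays $D_r-D_{r-d}h^2$ as a sum of squares. Since $D_r/D_{r-d}\to1$, the outer hierarchy converges.

We have not seen this argument elsewhere, but its ingredients are classical. The constancy of the sum of squares is a case of the addition formula. Barvinok \cite{b02} compared norms of polynomials on a sphere through the same dimensions. The passage from the ball to the sphere is standard \cite{x98}, and the resulting identity on the ball is a generalized Pell equation in the sense of \cite{lx24}. Ratios of dimensions also measure the error in F{\o}lner-type arguments and in the quantum de Finetti theorem of \cite{ckmr}. For the inner hierarchy, which is the easy half, we claim no new idea: following Lasserre \cite{l11,l21}, we use a density that is a polynomial in the objective.

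Section \ref{sec:mom} fixes the notation, and Section \ref{sec:sphere} proves the SOS identity. Section \ref{sec:approx} treats the outer and inner approximations. Section \ref{sec:pop} completes the proof of the main theorem, and then adds a rate and the version with infinitely many harmonics \cite[Theorem 2]{hr}. Section \ref{sec:recover} deduces the convergence of the moment cones, which in \cite{hr} is the starting point. Section \ref{sec:conclu} concludes.

\section{Sobolev moments and Fourier coordinates}\label{sec:mom}

Let $n,m\ge1$ and $w_a:=(1+|a|^2)^m$ for $a\in\Z^n$, where $|\cdot|$ is the Euclidean norm. As in \cite{hr}, a function $f$ on the torus $T^n$ is identified with its Fourier coefficients $c=(c_a)_{a\in\Z^n}$, and the unit ball of $H^m(T^n)$ with the ellipsoid
\[
E:=\Big\{c:\ \sum_{a\in\Z^n}w_a|c_a|^2\le1\Big\}.
\]
We take $f$ real valued, so that $c_{-a}=\bar c_a$.\footnote{This is the convention behind the formula $|c_a|^2=c_ac_{-a}$ in \cite{hr}. For complex valued $f$, one lists the $\bar c_a$ as additional variables. This doubles the number $N$ below and changes only constants in the proofs.} The set $E$ is compact in $\ell_2(\Z^n)$, as it is closed and bounded and its elements have uniformly small tails.

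A finite multiset $\ba$ of elements of $\Z^n$ indexes the monomial $c^{\ba}:=\prod_{a\in\ba}c_a$. Its {\em algebraic degree} $d_{\ba}$ is the number of factors. Its {\em harmonic degree} $\delta_{\ba}$ is the largest of the numbers $\delta_a:=\max_i|a_i|$, $a\in\ba$. The {\em moment cone} of a finite set $A$ of indices is
\[
C(A):=\Big\{\Big(\int_Ec^{\ba}\,d\nu\Big)_{\ba\in A}:\ \nu\text{ a finite non-negative Borel measure on }E\Big\}.
\]
The degrees $d(p)$ and $\delta(p)$ of a polynomial $p$ are the largest degrees of its monomials. We write $\C[c]_{r,\rho}$ for the space of polynomials with $d(p)\le r$ and $\delta(p)\le\rho$. A polynomial is {\em Hermitian} if it is real valued.

Fix $\rho$ and let $N:=(2\rho+1)^n$. Let $x\in\R^N$ collect the numbers $c_0$, $\sqrt{2w_a}\,\mathrm{Re}\,c_a$ and $\sqrt{2w_a}\,\mathrm{Im}\,c_a$, with one $a$ taken from each pair $\pm a\ne0$ such that $\delta_a\le\rho$. Then
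\[
g:=1-\sum_{\delta_a\le\rho}w_a|c_a|^2=1-|x|^2,
\]
and $c\mapsto x$ maps $E$ onto the closed unit ball $U$ of $\R^N$. The Hermitian elements of $\C[c]_{r,\rho}$ are the real polynomials in $x$ of degree at most $r$. Since $|q|^2=(\mathrm{Re}\,q)^2+(\mathrm{Im}\,q)^2$, the truncated quadratic module of \cite{hr} is
\[
Q_{r,\rho}=\Big\{\sum_j(u_j^2+g\,v_j^2):\ u_j,v_j\in\R[x],\ \deg u_j\le r,\ \deg v_j\le r-1\Big\}.
\]

\section{Spherical embedding}\label{sec:sphere}

Let $S:=\{(x,t):t^2=g(x)\}$ be the unit sphere of $\R^{N+1}$, with its uniform probability measure. Let $V_r\subset L^2(S)$ be the space of real polynomial functions of degree at most $r$. Replacing $t^2$ by $g$, we can write each element of $V_r$ as
\begin{equation}\label{uv}
u(x)+t\,v(x),\qquad \deg u\le r,\quad\deg v\le r-1.
\end{equation}
The two terms are its even and odd parts in $t$, so $u$ and $v$ are unique. Hence
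\begin{equation}\label{dim}
D_r:=\dim V_r=\binom{N+r}{N}+\binom{N+r-1}{N}.
\end{equation}
This is a polynomial in $r$, so $D_r/D_{r-d}\to1$ as $r\to\infty$ for each fixed $d$.

\begin{proposition}\label{addition}
Every orthonormal basis $(\varphi_j)$ of $V_r$ satisfies $\sum_j\varphi_j^2=D_r$ on $S$.
\end{proposition}

\begin{proof}
Two orthonormal bases differ by an orthogonal matrix, so they give the same sum. A rotation of $S$ carries one orthonormal basis to another. The sum is therefore invariant under rotations, hence constant, and its integral is $D_r$.
\end{proof}

\begin{proposition}\label{key}
Let $h\in\R[x]$ satisfy $\deg h\le d\le r$ and $|h|\le1$ on $U$. Then
\[
D_r-D_{r-d}\,h^2\in Q_{r,\rho}.
\]
\end{proposition}

\begin{proof}
The linear map $V_{r-d}\to V_r$, $\varphi\mapsto h\varphi$, has norm at most one. Its singular value decomposition gives orthonormal bases $(\varphi_j)$ of $V_{r-d}$ and $(\psi_j)$ of $V_r$, and numbers $\lambda_j\in[0,1]$, such that $h\varphi_j=\lambda_j\psi_j$ for $j\le D_{r-d}$. Put $\lambda_j:=0$ for $j>D_{r-d}$. By Proposition \ref{addition}, on $S$ we have
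\[
D_r-D_{r-d}\,h^2=\sum_j\psi_j^2-\sum_j(h\varphi_j)^2=\sum_j(1-\lambda_j^2)\,\psi_j^2.
\]
Write $\psi_j=u_j+tv_j$ as in \eqref{uv} and average over $\pm t$. This gives
\begin{equation}\label{identity}
D_r-D_{r-d}\,h^2=\sum_j(1-\lambda_j^2)(u_j^2+g\,v_j^2)
\end{equation}
on $U$, and hence in $\R[x]$.
\end{proof}

\begin{example}
Let $N=1$, $h=x$, $d=1$ and $r=2$. Then $(\varphi_j)=(1,\sqrt2x,\sqrt2t)$, the nonzero $\lambda_j^2$ are $\frac12,\frac34,\frac14$, and \eqref{identity} reads
\[
5-3x^2=x^2+\tfrac23x^4+\tfrac13(3-4x^2)^2+(2+6x^2)(1-x^2).
\]
\end{example}

\section{Semidefinite approximations of the moment cone}\label{sec:approx}

\subsection{Outer approximations}

Let $\LL^{\out}_{r,\rho}$ be the set of linear functionals $\ell$ on $\C[c]_{2r,\rho}$ that are non-negative on $Q_{r,\rho}$ and satisfy $\ell(1)=1$. It contains the evaluations at points of $E$. Its elements are real on Hermitian polynomials, because these are real linear combinations of squares. They satisfy the Cauchy--Schwarz inequality
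\begin{equation}\label{cs}
|\ell(q)|^2\le\ell(1)\,\ell(|q|^2),\qquad q\in\C[c]_{r,\rho}.
\end{equation}
Suppose that the monomials indexed by $A$ lie in $\C[c]_{r,\rho}$. The outer cone $C^{\out}_{r,\rho}(A)$ of \cite{hr} consists of the non-negative multiples of the vectors $y=(\ell(c^{\ba}))_{\ba\in A}$ with $\ell\in\LL^{\out}_{r,\rho}$. (Allowing $\ell(1)=0$ adds nothing, by \eqref{cs}.)

\begin{proposition}\label{out}
Let $h\in\C[c]_{d,\rho}$ be Hermitian with $|h|\le1$ on $E$, and let $r\ge d$. Then $\ell(h)\le\sqrt{D_r/D_{r-d}}$ for all $\ell\in\LL^{\out}_{r,\rho}$.
\end{proposition}

\begin{proof}
By \eqref{cs} and Proposition \ref{key}, $\ell(h)^2\le\ell(h^2)\le D_r/D_{r-d}$.
\end{proof}

\subsection{Inner approximations}

Fix a finite reference measure $\gamma$ with {\em full support} on $E$, meaning that every nonempty relatively open subset of $E$ has positive measure. Let $\LL^{\inn}_{r,\rho}\subset\LL^{\out}_{r,\rho}$ be the set of functionals
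\[
\ell(p)=\int_Ep\,q\,d\gamma,\qquad q\in Q_{r,\rho},\quad\int_Eq\,d\gamma=1.
\]
They generate the inner cone $C^{\inn}_{r,\rho}(A)$ in the same way as above.

\begin{proposition}\label{inn}
Let $h\in\C[c]_{d,\rho}$ be Hermitian with $h\ge0$ on $E$ and $\max_Eh=1$. Then there are $\ell_k\in\LL^{\inn}_{kd,\rho}$ such that $\ell_k(h)\to1$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Scale $\gamma$ so that $\gamma(E)=1$. Let $I_j:=\int_Eh^j\,d\gamma>0$, and take the density $q=h^{2k}/I_{2k}$. By Jensen's inequality, for every $\varepsilon\in(0,1)$,
\[
1\ge\ell_k(h)=\frac{I_{2k+1}}{I_{2k}}\ge I_{2k}^{1/(2k)}\ge(1-\varepsilon)\,\gamma(\{c\in E:h(c)>1-\varepsilon\})^{1/(2k)}.
\]
The last set has positive measure, so the right side tends to $1-\varepsilon$.
\end{proof}

\begin{remark}
Full support is left implicit in \cite{hr}, but it is necessary for convergence. Suppose that $\gamma$ gives no mass to the points of $E$ within distance $\varepsilon$ of some $b\in E$. For large $\rho$, the polynomial $\sum_{\delta_a\le\rho}|c_a-b_a|^2$ is then at least $\varepsilon^2/2$ almost everywhere on $E$, while its minimum is zero.

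The condition holds for the Gaussian measure under which the real coordinates $x_1,x_2,\dots$ of all harmonics are independent and centered, with positive summable variances. Indeed, a nonempty open subset of $E$ contains a set $\{\sum_i(x_i-z_i)^2<\varepsilon\}$ with $z$ finitely supported. For large $K$, the event $\sum_{i>K}x_i^2<\varepsilon/2$ has positive probability by Markov's inequality. So does the independent event $\sum_{i\le K}(x_i-z_i)^2<\varepsilon/2$.
\end{remark}

\section{Solving Sobolev POPs}\label{sec:pop}

\subsection{Harmonic Sobolev POP}

Let $p$ be a Hermitian polynomial and $p^*:=\min_Ep$. The two hierarchies of \cite{hr} minimize $\sum_{\ba}p_{\ba}y_{\ba}$ over the vectors $y$ of unit mass in the outer and inner cones. Their values are therefore\footnote{The constraint $y_\emptyset=1$ appears in \cite[(10)]{hr} and is understood in its relaxations. Both minima are attained, although we do not need this. The set $\LL^{\out}_{r,\rho}$ is closed, and it is bounded by Proposition \ref{key} applied to monomials in $x$ and by Cauchy--Schwarz. The Gram matrices of the densities defining $\LL^{\inn}_{r,\rho}$ range over a compact set, because $\int_Eu^2d\gamma$ and $\int_Eg\,u^2d\gamma$ are positive definite in $u\in\R[x]$.}
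\[
p^{\out}_{r,\rho}:=\min_{\ell\in\LL^{\out}_{r,\rho}}\ell(p),\qquad
p^{\inn}_{r,\rho}:=\min_{\ell\in\LL^{\inn}_{r,\rho}}\ell(p).
\]
The index $\infty$ denotes the limit in $r$. The case $\rho=\delta(p)$ of the next statement is \cite[Theorem 1]{hr}.

\begin{theorem}\label{main}
If $r\ge r'\ge d(p)$ and $\rho\ge\delta(p)$, then
\[
p^{\out}_{r',\rho}\le p^{\out}_{r,\rho}\le p^{\out}_{\infty,\rho}=p^*=p^{\inn}_{\infty,\rho}\le p^{\inn}_{r,\rho}\le p^{\inn}_{r',\rho}.
\]
\end{theorem}

\begin{proof}
Both sequences are monotone because $Q_{r',\rho}\subset Q_{r,\rho}$. Evaluation at a minimizer shows that $p^{\out}_{r,\rho}\le p^*$. Inner functionals are averages over $E$, so $p^{\inn}_{r,\rho}\ge p^*$.

Choose $M>\max_Ep$ and put $h:=(M-p)/(M-p^*)$. Then $h\ge0$ on $E$ and $\max_Eh=1$. Whenever $\ell(1)=1$ we have
\[
\ell(p)=p^*+(M-p^*)(1-\ell(h)).
\]
Proposition \ref{out} now gives
\[
p^{\out}_{r,\rho}\ge p^*-(M-p^*)\Big(\sqrt{D_r/D_{r-d(p)}}-1\Big)\longrightarrow p^*,
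\]
and Proposition \ref{inn} gives $p^{\inn}_{\infty,\rho}\le\lim_k\ell_k(p)=p^*$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper draws consequences from it and from Proposition \ref{out}.

The error bound just obtained is $O(1/r)$. It improves if we iterate the Cauchy--Schwarz inequality, a familiar device in moment theory \cite{s17}, along the Chebyshev map $h\mapsto2h^2-1$. For a different use of Chebyshev polynomials to the same end, see \cite{zg26}.

\begin{proposition}\label{rate}
Let $p\in\C[c]_{d,\rho}$ be Hermitian, with $d\ge1$. For $r\ge2Nd$,
\[
p^*-p^{\out}_{r,\rho}\le2\Big(\frac{Nd}{r}\Big)^2\big(\max_Ep-p^*\big).
\]
\end{proposition}

\begin{proof}
Constant $p$ being trivial, we may shift and scale $p$ so that its range on $E$ is $[-1,1]$. Let $h:=-p$, and let $\ell\in\LL^{\out}_{r,\rho}$ satisfy $\ell(h)\ge1+\varepsilon$ with $\varepsilon>0$. We must show that $\varepsilon\le4(Nd/r)^2$.

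The polynomial $2h^2-1$ is again bounded by one on $E$, and $\ell(2h^2-1)\ge1+4\varepsilon$ by \eqref{cs}. Let $k\ge1$ be the power of two for which $\theta:=Nkd/r\in(\frac14,\frac12]$. After $\log_2k$ such steps we reach a polynomial $\tilde h$ of degree at most $kd\le r/2$, with $|\tilde h|\le1$ on $E$ and $\ell(\tilde h)\ge1+k^2\varepsilon$.

The polynomial \eqref{dim} in $r$ has degree $N$ and non-negative coefficients. Hence $D_{r-kd}/D_r\ge(1-kd/r)^N\ge1-\theta$. By Proposition \ref{out}, and since $\theta\le\frac12$,
\[
1+k^2\varepsilon\le(1-\theta)^{-1/2}\le1+\theta.
\]
Thus $\varepsilon\le\theta/k^2=(Nd/r)^2/\theta\le4(Nd/r)^2$.
\end{proof}

This is the rate of Slot \cite[Theorem 3]{s22}, with the explicit constant $2N^2d^2$.

\subsection{Algebraic Sobolev POP}

Now consider the problem
\[
p^*:=\inf_{c\in E}q(c),\qquad q(c):=L\big(p(f,D^{\alpha_1}f,\dots,D^{\alpha_l}f)\big).
\]
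Here $L$ is a bounded real linear functional on $L^\infty(T^n)$, and $p$ is a polynomial of degree $d$ whose coefficients are bounded real functions. The derivatives have order at most $s$. We assume $m>s+n/2$, which covers the regularity $s+n/2+1$ required in \cite[Proposition 10]{hr}.

Then $\sum_a(1+|a|^2)^s/w_a<\infty$. By Cauchy--Schwarz, the Fourier series of $f$ and of these derivatives converge absolutely. Multiplying them out, and letting $\ba$ run over ordered tuples in this subsection, we get
\[
q(c)=\sum_{d_{\ba}\le d}q_{\ba}c^{\ba},\qquad|q_{\ba}|\le\kappa\prod_{a\in\ba}(1+|a|^2)^{s/2}
\]
for some constant $\kappa$. With $w_{\ba}:=\prod_{a\in\ba}w_a$, it follows that $\sum_{\ba}|q_{\ba}|^2/w_{\ba}<\infty$.

Let $q_\rho$ be the sum of the terms with $\delta_{\ba}\le\rho$. It is the value of $q$ at the truncated Fourier series, so it is a Hermitian polynomial. For $r\ge d$, the values $p^{\out}_{r,\rho}$ and $p^{\inn}_{r,\rho}$ of \cite{hr} are now the minima of $\ell(q_\rho)$ over $\LL^{\out}_{r,\rho}$ and $\LL^{\inn}_{r,\rho}$.

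\begin{theorem}\label{algebraic}
Both $p^{\out}_{r,\rho}$ and $p^{\inn}_{r,\rho}$ tend to $p^*$ when $r$ and $\rho$ tend to infinity, in any manner.
\end{theorem}

\begin{proof}
Let $\ell\in\LL^{\out}_{r,\rho}$ and $1\le j\le d\le r$. Since $1-|x|^{2j}=g\sum_{i<j}|x|^{2i}\in Q_{r,\rho}$, inequality \eqref{cs} gives
\[
\sum_{d_{\ba}=j,\ \delta_{\ba}\le\rho}w_{\ba}|\ell(c^{\ba})|^2\le\ell(|x|^{2j})\le1.
\]
By Cauchy--Schwarz, for $\tau\le\rho$,
\[
|\ell(q_\rho-q_\tau)|\le\eta_\tau:=\Big(d\sum_{\delta_{\ba}>\tau}|q_{\ba}|^2/w_{\ba}\Big)^{1/2},
\]
and $\eta_\tau\to0$ as $\tau\to\infty$. Taking point evaluations and letting $\rho\to\infty$ shows that $|\min_Eq_\tau-p^*|\le\eta_\tau$.

The polynomial $g$ for $\tau$ exceeds the one for $\rho$ by a sum of squares of coordinates, so $Q_{r,\tau}\subset Q_{r,\rho}$. Therefore
\[
\min_{\ell\in\LL^{\out}_{r,\tau}}\ell(q_\tau)-\eta_\tau\le p^{\out}_{r,\rho}\le p^{\inn}_{r,\rho}\le\min_{\ell\in\LL^{\inn}_{r,\tau}}\ell(q_\tau)+\eta_\tau.
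\]
The two minima do not depend on $\rho$, and by Theorem \ref{main} they tend to $\min_Eq_\tau$ as $r\to\infty$. So all limit points of the middle terms lie within $2\eta_\tau$ of $p^*$, for every $\tau$.
\end{proof}

\section{Measure recovery}\label{sec:recover}

The convergence of the cones \cite[Propositions 6 and 9]{hr} now follows by separation in finite dimension.

\begin{proposition}\label{cones}
Let $A\ni\emptyset$ index monomials in $\C[c]_{d,\rho}$, with $d\ge1$. Then
\[
\bigcap_{r\ge d}C^{\out}_{r,\rho}(A)=C(A)=\overline{\bigcup_{r\ge d}C^{\inn}_{r,\rho}(A)}.
\]
For $r\ge2Nd$, the Euclidean Hausdorff distance between the sections $y_\emptyset=1$ of $C^{\out}_{r,\rho}(A)$ and $C(A)$ is at most $4\sqrt d\,(Nd/r)^2$.
\end{proposition}

\begin{proof}
Each cone is generated by its section. The section $K$ of $C(A)$ is the convex hull of the compact set $\{(c^{\ba})_{\ba\in A}:c\in E\}$, so $K$ is compact and $C(A)$ is closed. The outer sections contain $K$. The inner sections are convex, increase with $r$, and lie in $K$.

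A real linear form $\mathrm{Re}\sum_{\ba}\xi_{\ba}y_{\ba}$ takes the value $\ell(p)$ at $y=(\ell(c^{\ba}))_{\ba\in A}$, where $p:=\mathrm{Re}\sum_{\ba}\xi_{\ba}c^{\ba}$. By Theorem \ref{main}, its minima over the outer and inner sections tend to its minimum over $K$. Closed convex sets on which all linear forms have the same infima coincide, which proves both equalities.

The Hausdorff distance is the largest value of $p^*-p^{\out}_{r,\rho}$ over $|\xi|\le1$ with $\xi_\emptyset=0$. For such $\xi$ we have $|p|^2\le\sum_{j=1}^d\|c\|_{\ell_2}^{2j}\le d$ on $E$, and Proposition \ref{rate} applies.
\end{proof}

If $\emptyset\notin A$, adjoining $\emptyset$ and projecting shows that the union of the inner cones is still dense in $C(A)$. The distance bound has the same order in $r$ as the one stated in \cite[Proposition 7]{hr}. We do not claim the constant $9Nd^2$ given there, which plays no part in the convergence theorems.

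Finally, we recover the representation result that \cite{hr} imports from \cite{ikkm}.

\begin{proposition}
A linear functional $\ell$ on $\C[c]$ that is non-negative on every $Q_{r,\rho}$ is integration against a unique non-negative measure on $E$.
\end{proposition}

\begin{proof}
If $\ell(1)=0$, then $\ell=0$ by \eqref{cs}. Otherwise we may assume $\ell(1)=1$. Theorem \ref{main}, applied to $\pm p$, gives $\min_Ep\le\ell(p)\le\max_Ep$ for every Hermitian $p$. These polynomials are dense in $C(E,\R)$ by the Stone--Weierstrass theorem. So $\ell$ extends uniquely to a positive functional on $C(E,\R)$, and the Riesz representation theorem gives the measure.
\end{proof}

\section{Conclusion}\label{sec:conclu}

The convergence of the two hierarchies on a Sobolev ball comes down to identity \eqref{identity} and Jensen's inequality. The solution of the moment problem on the ball is then a consequence of this convergence.

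The symmetry of the sphere enters only through Proposition \ref{addition}. The same sum of squares identity therefore holds on any orbit of a compact group of orthogonal matrices. The argument does rely on such a symmetry, and it does not by itself prove Putinar's theorem for arbitrary constraints.

\begin{thebibliography}{99}

\bibitem{a13} G. Averkov. Constructive proofs of some Positivstellens\"atze for compact semialgebraic subsets of $\R^d$. J. Optim. Theory Appl. 158, 2013. arXiv:1201.4066.

\bibitem{b02} A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. Found. Comput. Math. 2, 2002. arXiv:math/0201020.

\bibitem{b26} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{ckmr} M. Christandl, R. K\"onig, G. Mitchison, R. Renner. One-and-a-half quantum de Finetti theorems. Comm. Math. Phys. 273, 2007.

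\bibitem{ff21} K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. 190, 2021.

\bibitem{hr} D. Henrion, A. Rudi. Solving moment and polynomial optimization problems on Sobolev spaces. arXiv:2401.07734, 2024 (draft of July 2025).

\bibitem{ikkm} M. Infusino, S. Kuhlmann, T. Kuna, P. Michalski. Moment problem for algebras generated by a nuclear space. Adv. Math. 448, 2024.

\bibitem{j01} T. Jacobi. A representation theorem for certain partially ordered commutative rings. Math. Z. 237, 2001.

\bibitem{l01} J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11, 2001.

\bibitem{l11} J. B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. SIAM J. Optim. 21, 2011.

\bibitem{l21} J. B. Lasserre. Connecting optimization with spectral analysis of tri-diagonal matrices. Math. Program. 190, 2021.

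\bibitem{lx24} J. B. Lasserre, Y. Xu. A generalized Pell's equation for a class of multivariate orthogonal polynomials. Trans. Amer. Math. Soc., 2024.

\bibitem{m08} M. Marshall. Positive polynomials and sums of squares. AMS, 2008.

\bibitem{p93} M. Putinar. Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. 42, 1993.

\bibitem{r95} B. Reznick. Uniform denominators in Hilbert's seventeenth problem. Math. Z. 220, 1995.

\bibitem{s17} K. Schm\"udgen. The moment problem. Springer, 2017. Revised Chapter 12: arXiv:2309.10052.

\bibitem{s05} M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. SIAM J. Optim. 15, 2005.

\bibitem{s22} L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. SIAM J. Optim. 32, 2022. arXiv:2111.04610.

\bibitem{x98} Y. Xu. Orthogonal polynomials and cubature formulae on spheres and on balls. SIAM J. Math. Anal. 29, 1998.

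\bibitem{zg26} Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}

\end{document}
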